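\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,enumitem,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Least-Squares Proof of Zero Duality Gap\\ in Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the power allocation problem posed by Li, Perazzone, Swami, and Segarra for wireless federated learning (FL) has a zero duality gap.
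Earlier proofs obtain a convex set from Lyapunov's theorem and then support it by a hyperplane.
We replace both steps by one least-squares problem over a finite set, whose residual supplies the multipliers.
The original theorem is stated for general performance functions and assumes only feasibility.
We show that it is false in that generality.
We prove it under strict feasibility, which the original argument uses implicitly, and we determine the dual value exactly when this condition fails.
For the FL problem itself, we prove the zero duality gap as claimed, from feasibility alone.
The short argument does this whenever the channel gains are continuously distributed, and a classical compactness argument, given in full, covers the remaining channel distributions.
\end{abstract}

\section{Introduction}\label{s:intro}
In wireless federated learning (FL), workers upload their local models to a server over a shared fading channel.
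A worker that raises its power makes its own upload more reliable but interferes with the others.
Li, Perazzone, Swami, and Segarra~\cite{li} model this trade-off as an optimization over power policies, with rate and energy constraints that are conditioned on a worker transmitting.
The problem is non-convex, and they train a policy by a primal-dual method.
Their main justification is a theorem that the duality gap is zero when the channel distribution is non-atomic~\cite[Theorem~1]{li}.

Results of this kind are well established in wireless resource allocation.
Yu and Lui~\cite{yu} derived a zero gap from a time-sharing property.
Luo and Zhang~\cite{luo} and Ribeiro and Giannakis~\cite{ribeiro} obtained the required convexity from Lyapunov's theorem on vector measures, and~\cite{eisen} carried the result over to learned policies.
More recent work treats risk constraints and smooth policy classes~\cite{kalogerias}, as well as kernel classes~\cite{rahimi}.
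All proofs that we know of, including the one in~\cite{li}, have two stages.
They first show that the set of attainable performance vectors, or its closure, is convex, and they then apply a separation theorem.
The first stage is short only when a Lyapunov-type theorem is quoted.
That theorem needs its own proof, for instance by weak-$*$ compactness and extreme points~\cite{lindenstrauss} or by the Shapley--Folkman lemma~\cite{tardella}.

Our proof has neither stage.
We cut the channel space into small cells, assign one of finitely many policies to each cell, and choose the assignment that comes closest to a target.
No change on a single cell can improve it.
Adding up this fact over the cells gives the multiplier inequality.

The ingredients have been used before.
Reading multipliers off a least-squares residual goes back to the nearest-point argument in~\cite{vnm} and to McShane's penalty proof of the multiplier rule~\cite{mcshane}.
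Changing a policy on one small set is the needle variation of optimal control~\cite{pontryagin}.
Our error term, a sum of squares of small contributions, also appears in the randomization arguments of~\cite{cassels,bonnans}.
What we add is a combination of these ideas that reaches the multipliers directly.

The statement of~\cite[Theorem~1]{li} needs a correction.
Its proof divides by a coefficient of the supporting hyperplane and refers to~\cite[Theorem~3]{paternain} for the positivity of that coefficient.
The cited result assumes strict feasibility (Slater's condition), whereas~\cite{li} assumes only feasibility.
As we show, the omission makes the general statement false but leaves the zero gap of the FL problem intact.

\vspace{2mm}
\noindent{\bf Contributions.}
We establish the following:
\begin{itemize}[topsep=0pt, wide=0pt]
\item[i)] Under strict feasibility, the general problem of~\cite{li} has a zero duality gap and an optimal multiplier. The proof is self-contained and requires neither continuity nor boundedness of the performance functions.
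\item[ii)] Under feasibility alone, the dual value is the limit of the optimal values of slightly relaxed problems. For the FL problem, the gap is still zero.
\item[iii)] For general performance functions, feasibility alone does not imply a zero gap, even if the functions are polynomials.
\end{itemize}

\vspace{2mm}
\noindent{\bf Paper outline.}
Sections~\ref{s:sys} and~\ref{s:prob} recall the model and the assumptions.
Section~\ref{s:alg} contains the proof, Section~\ref{s:ex} the counterexamples, and Section~\ref{s:end} our conclusions.
The Appendix treats channel gains whose distributions have atoms.

\vspace{2mm}
\noindent{\bf Notation.}
Bold letters are vectors or matrices, and $\|\cdot\|$ is the Euclidean norm.
Vector inequalities, including strict ones, hold in every entry, and $[x]_+=\max(x,0)$ acts entrywise.
We write $\vb1$ for the vector of ones and $\ind(\cdot)$ for an indicator.
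A probability vector has non-negative entries that sum to one.
All sets and functions on the channel space are Borel measurable.

\section{System Model}\label{s:sys}
We use the model of~\cite{li}.
There are $L$ workers, and the channel state is a random matrix $\bH\in\R^{L\times L}$ with distribution $\mu$.
Its diagonal entries $\alpha_i\geq0$ are the channel gains, and its other entries $\beta_{i,j}\geq0$ are interference coefficients.
Under a power vector $\vb p\in[0,P_{\max}]^L$, worker $i$ has the effective gain
\begin{equation}\label{e:gain}
\gamma_i=\frac{\alpha_i}{1+\sum_{j\neq i}\beta_{i,j}p_j}\leq\alpha_i .
\end{equation}
Its data rate, energy efficiency, and packet success rate are
\begin{gather*}
R_i=B\log(1+\gamma_ip_i),\qquad E_i=\frac{R_i}{p_i+P_{\mathrm c,i}},\\
\mathrm{PSR}_i=\exp\!\big(-m/(\gamma_ip_i)\big),
\end{gather*}
where $B$, $P_{\mathrm c,i}$, and $m$ are positive constants, and $\mathrm{PSR}_i=0$ when $\gamma_ip_i=0$.

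\section{Problem Formulation}\label{s:prob}
A policy is a map $p:\R^{L\times L}\to[0,P_{\max}]^L$, and $\cB$ is the set of all policies.
Inside expectations, $\vb p$ stands for $p(\bH)$.

\begin{problem}
Given non-negative weights $\omega_i$ and thresholds $r_{0,i}$ and $e_{0,i}$, solve
\begin{align}
\max_{p\in\cB}\quad&\textstyle\sum_{i}\omega_i\,\E[\mathrm{PSR}_i]\tag{P1}\label{e:p1}\\
\text{s.t.}\quad&\E[R_i\,|\,p_i>0]\geq r_{0,i},\ \ \E[E_i\,|\,p_i>0]\geq e_{0,i},\ \ \forall i.\nonumber
\end{align}
\end{problem}

The theorem in~\cite{li} concerns a generalization of~\eqref{e:p1}.
Take a utility $g:\R^L\to\R$, an $\R^L$-valued performance function $f_0$, and real-valued constraint functions $f_1,\dots,f_M$, where $f_k$ belongs to worker $i(k)$ and has threshold $c_k\geq0$.
Put
\begin{gather*}
\vb z(p)=\E[f_0(\vb p,\bH)],\qquad v(p)=g(\vb z(p)),\\
u_k(p)=\E[f_k(\vb p,\bH)\,|\,p_{i(k)}>0].
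\end{gather*}
For a class $\cP\subseteq\cB$, the problem is
\begin{equation}\tag{P1$'$}\label{e:p1g}
P^\star=\max_{p\in\cP}\ v(p)\quad\text{s.t.}\quad\vb u(p)\geq\vb c .
\end{equation}
The integrands are understood to be integrable for every policy over which one optimizes.
For~\eqref{e:p1}, this says that $\E[\log(1+\alpha_iP_{\max})]<\infty$.
As in~\cite[Appendix~B]{li}, an expectation conditioned on a null event is zero.
The Lagrangian and the dual value are
\begin{gather*}
\cL(p,\blam)=v(p)+\blam^\top(\vb u(p)-\vb c),\\
D^\star=\inf_{\blam\geq\vb0}\,\sup_{p\in\cP}\,\cL(p,\blam).
\end{gather*}
Since $\cL(p,\blam)\geq v(p)$ for feasible $p$, we always have $D^\star\geq P^\star$.
The assumptions of~\cite{li} are as follows.

\vspace{1mm}
\noindent(AS1) The measure $\mu$ has no atoms.

\vspace{1mm}
\noindent(AS2) The utility $g$ is concave, and non-decreasing in each argument.

\vspace{1mm}
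\noindent(AS3) For an optimal solution $p^\star$ of~\eqref{e:p1g},
\begin{equation*}
\cP=\{p\in\cB:\ p_i(\bH)>0\Leftrightarrow p_i^\star(\bH)>0,\ \forall i,\bH\}.
\end{equation*}

The role of (AS3) is to fix the conditioning events.
Let $\rho_k=\mu(p^\star_{i(k)}>0)$ if this probability is positive, let $\rho_k=1$ otherwise, and define
\begin{equation}\label{e:h}
h_k(\vb p,\bH)=\rho_k^{-1}\,\ind(p_{i(k)}>0)\,\big(f_k(\vb p,\bH)-c_k\big).
\end{equation}
Then the constraints become ordinary expectations:
\begin{equation}\label{e:slack}
\vb u(p)-\vb c=\E[\vb h(\vb p,\bH)],\qquad\forall p\in\cP.
\end{equation}
(If $\mu(p^\star_{i(k)}>0)=0$, feasibility forces $c_k=0$, and the $k$th entry is zero on both sides.)

\section{Methods}\label{s:alg}
We prove a theorem of the alternative in Section~\ref{ss:ls}, turn it into a multiplier rule in Section~\ref{ss:mult}, and deduce the duality results in Section~\ref{ss:opt}.

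\subsection{Least Squares over Finitely Many Cells}\label{ss:ls}
A \emph{splice} from a family of functions of $\bH$ is a function that agrees with some member of the family on each cell of a finite partition of $\R^{L\times L}$.
The classes $\cB$ and $\cP$ are closed under splicing, because both are defined by pointwise conditions.
The next lemma is Ville's theorem of the alternative, with splices in place of convex combinations.

\begin{lemma}\label{L:alt}
Assume (AS1), and let $\cW$ be a non-empty family of integrable functions $\R^{L\times L}\to\R^n$.
If no splice $\bar{\vb w}$ from $\cW$ has $\E[\bar{\vb w}]>\vb0$, then there is a probability vector $\vb a$ such that $\vb a^\top\E[\vb w]\leq0$ for all $\vb w\in\cW$.
\end{lemma}
\begin{proof}
We must satisfy the closed conditions $\vb a^\top\E[\vb w]\leq\eta$ for all $\vb w\in\cW$ and $\eta>0$.
The probability vectors form a compact set, so it suffices to satisfy finitely many conditions at a time.
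Thus we may fix $\eta$ and assume that $\cW$ is finite.

Let $b=2\max_{\vb w\in\cW}\|\vb w\|$, and take a finite partition $\{\cA_j\}$ with
\begin{equation}\label{e:fine}
\sum_j\Big(\int_{\cA_j}b\,d\mu\Big)^2\leq2\eta^2 .
\end{equation}
Such a partition exists because the finite measure $b\,d\mu$ has no point masses.
For any $\epsilon>0$, the exterior of a large closed ball and finitely many small open balls, each of mass at most $\epsilon$, cover the space.
Making these sets disjoint bounds the sum in~\eqref{e:fine} by $\epsilon\,\E[b]$.

Among the finitely many splices on this partition, choose $\bar{\vb w}$ whose shortfall
\begin{equation*}
\vb a=\big[\,\eta\vb1-\E[\bar{\vb w}]\,\big]_+
\end{equation*}
has the least norm.
Some entry of $\E[\bar{\vb w}]$ is non-positive, so $\|\vb a\|\geq\eta$.
Given $\vb w\in\cW$, put $\vb d_j=\int_{\cA_j}(\vb w-\bar{\vb w})\,d\mu$.
Switching to $\vb w$ on $\cA_j$ alone gives a splice with shortfall at most $[\vb a-\vb d_j]_+$.
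Hence $\|\vb a\|\leq\|\vb a-\vb d_j\|$, that is, $2\vb a^\top\vb d_j\leq\|\vb d_j\|^2$.
Summing over $j$ and using~\eqref{e:fine}, we get
\begin{equation*}
\vb a^\top(\E[\vb w]-\E[\bar{\vb w}])\leq\eta^2\leq\|\vb a\|^2=\vb a^\top(\eta\vb1-\E[\bar{\vb w}]).
\end{equation*}
Therefore $\vb a^\top\E[\vb w]\leq\eta\,\vb a^\top\vb1$, and $\vb a/(\vb a^\top\vb1)$ is the required vector.
\end{proof}

\subsection{Lagrange Multipliers}\label{ss:mult}
To handle a non-linear utility, we use an auxiliary vector $\vb y$ as a lower bound on $\vb z(p)$, as in the formulations of~\cite{eisen,li}.

\begin{lemma}\label{L:mult}
Assume (AS1) and (AS2), and let $\cQ\subseteq\cB$ be closed under splicing.
Let $f_0$ and an $\R^M$-valued function $\vb h$ be integrable under every $p\in\cQ$, and put $\vb s(p)=\E[\vb h(\vb p,\bH)]$.
Suppose that $\{p\in\cQ:\vb s(p)>\vb0\}$ is non-empty and that $v\leq t$ on this set, where $t\in\R$.
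Then some $\blam\geq\vb0$ satisfies
\begin{equation}\label{e:mult}
v(p)+\blam^\top\vb s(p)\leq t,\qquad\forall p\in\cQ.
\end{equation}
\end{lemma}
\begin{proof}
For $p\in\cQ$ and $\vb y\in\R^L$, define
\begin{equation*}
\vb w_{p,\vb y}(\bH)=\big(g(\vb y)-t,\ f_0(p(\bH),\bH)-\vb y,\ \vb h(p(\bH),\bH)\big).
\end{equation*}
The splice that uses the pair $(p^j,\vb y^j)$ on a cell of probability $\mu_j$ has the mean
\begin{equation*}
\Big(\sum_j\mu_jg(\vb y^j)-t,\ \ \vb z(p)-\sum_j\mu_j\vb y^j,\ \ \vb s(p)\Big),
\end{equation*}
where $p\in\cQ$ is the corresponding splice of the $p^j$.
If all its entries were positive, we would have $\vb s(p)>\vb0$ and, by (AS2),
$v(p)\geq g(\sum_j\mu_j\vb y^j)\geq\sum_j\mu_jg(\vb y^j)>t$, contrary to the hypothesis.
Lemma~\ref{L:alt} thus gives a probability vector $(a_0,\vb a_1,\vb a_2)$ such that, for all $p$ and $\vb y$,
\begin{equation}\label{e:fj}
a_0(g(\vb y)-t)+\vb a_1^\top(\vb z(p)-\vb y)+\vb a_2^\top\vb s(p)\leq0 .
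\end{equation}
If $a_0=0$, then any $p$ with $\vb s(p)>\vb0$ violates~\eqref{e:fj} at $\vb y=\vb z(p)-\vb1$.
So $a_0>0$, and setting $\vb y=\vb z(p)$ gives~\eqref{e:mult} with $\blam=\vb a_2/a_0$.
\end{proof}

\subsection{Optimality Analysis}\label{ss:opt}
We begin with the general problem.
For $\delta>0$, let
\begin{equation*}
P_\delta=\sup\{v(p):p\in\cP,\ \vb u(p)\geq\vb c-\delta\vb1\}
\end{equation*}
be its value when every threshold is lowered by $\delta$.

\begin{theorem}\label{T:1}
Let~\eqref{e:p1g} be feasible, and assume (AS1)--(AS3).
\begin{itemize}[topsep=0pt, wide=0pt]
\item[(a)] If $\vb u(p)>\vb c$ for some $p\in\cP$, then $D^\star=P^\star$ and the dual infimum is attained.
\item[(b)] In every case, $D^\star=\lim_{\delta\downarrow0}P_\delta$. In particular, the duality gap is zero if and only if $P_\delta\to P^\star$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{L:mult} with $\cQ=\cP$, $t=P^\star$, and $\vb h$ from~\eqref{e:h}.
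By~\eqref{e:slack}, the resulting $\blam$ satisfies $\sup_{p\in\cP}\cL(p,\blam)\leq P^\star\leq D^\star$.

(b) The policy $p^\star$ meets the lowered thresholds strictly.
If $P_\delta$ is finite, Lemma~\ref{L:mult} with $\vb h+\delta\vb1$ and $t=P_\delta$ therefore gives $D^\star\leq P_\delta$, and otherwise this inequality is trivial.
Conversely, $P_\delta\leq\sup_{p\in\cP}\cL(p,\blam)+\delta\,\vb1^\top\blam$ for every $\blam\geq\vb0$.
Let $\delta\downarrow0$, and then take the infimum over $\blam$.
\end{proof}

This completes the proof of~\cite[Theorem~1]{li} in its corrected form.
Section~\ref{s:ex} shows that the extra hypothesis in (a) cannot simply be deleted.
For the FL problem, however, it is not needed.

\begin{theorem}\label{T:2}
Assume (AS1), let $p^\star$ solve~\eqref{e:p1}, and define $\cP$ from $p^\star$ as in (AS3).
Then $D^\star=P^\star$.
If each gain $\alpha_i$ has a distribution without atoms, the dual infimum is attained.
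\end{theorem}
\begin{proof}
Suppose that the gains have no atoms. The other case is in the Appendix.
Take $\vb h$ from~\eqref{e:h}, and let $\vb s(p)=\E[\vb h(\vb p,\bH)]$ for all $p\in\cB$.
Any policy with $\vb s(p)>\vb0$ is feasible for~\eqref{e:p1}, so it has $v(p)\leq P^\star$.
If one such policy exists, Lemma~\ref{L:mult} with $\cQ=\cB$ and $t=P^\star$ proves both claims, in view of~\eqref{e:slack}.

If none exists, Lemma~\ref{L:alt}, applied to the functions $\vb h(p(\cdot),\cdot)$, gives a probability vector $\vb a$ with $\vb a^\top\vb s(p)\leq0$ on $\cB$.
Choose a worker $i$ whose two entries $a',a''$ of $\vb a$ are not both zero, and put
\begin{align*}
\phi(x,\gamma)={}&\Big(a'+\frac{a''}{x+P_{\mathrm c,i}}\Big)B\log(1+\gamma x)\\
&-a'r_{0,i}-a''e_{0,i}.
\end{align*}
Fix $x\in(0,P_{\max}]$.
Consider the policy under which only worker $i$ transmits, with power $x$, and only when $\phi(x,\alpha_i)>0$.
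For this policy, $\vb a^\top\vb s(p)\leq0$ says that $\phi(x,\alpha_i)\leq0$ almost surely.
Let $\bar\alpha\in(0,\infty]$ be the essential supremum of $\alpha_i$.
Since $\phi$ increases strictly with $\gamma$,
\begin{equation}\label{e:neg}
\phi(x,\gamma)<0,\qquad\forall x\in(0,P_{\max}],\ \gamma\in[0,\bar\alpha).
\end{equation}
Taking $\gamma=0$ shows that $r_{0,i}$ or $e_{0,i}$ is positive, so feasibility gives $\mu(p_i^\star>0)>0$.
As $\alpha_i$ has no atoms, $\gamma_i\leq\alpha_i<\bar\alpha$ almost surely by~\eqref{e:gain}.
Then~\eqref{e:neg} yields $\E[\phi(p_i^\star,\gamma_i)\,|\,p_i^\star>0]<0$ under $p^\star$.
This contradicts the two constraints of worker $i$.
\end{proof}

The case just proved includes the Rayleigh fading model used in~\cite{li}.
Moreover, in this case~\eqref{e:mult} holds on all of $\cB$, and the constants $\rho_k$ can be absorbed into $\blam$.
Thus, if the constraints are written as $\E[\ind(p_{i(k)}>0)(f_k-c_k)]\geq0$, the dual over all policies also has the value $P^\star$.
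Unlike the dual under (AS3), it can be formed without knowing which workers $p^\star$ selects.

\section{Counterexamples}\label{s:ex}
We give two feasible instances of~\eqref{e:p1g} that satisfy (AS1)--(AS3) and have $P^\star=0$ and $D^\star=1$.
In both, $\mu$ is any non-atomic distribution, $P_{\max}=1$, $\vb c=\vb0$, and $g$ is the sum of its arguments.
The policy $p^\star$ will be optimal over $\cB$ as well as over $\cP$.

\vspace{1mm}
\noindent\textbf{Polynomial performance functions.}
Take two workers with one constraint each.
With $\sigma=p_1-p_2$, let
\begin{equation*}
f_0=(\sigma^2,0),\qquad f_1=-\sigma-p_1p_2\sigma^2,\qquad f_2=\sigma .
\end{equation*}
Under a feasible policy, $\ind(p_1>0)f_1+\ind(p_2>0)f_2$ has a non-negative mean.
This function equals $-p_1p_2\sigma^2$ when both workers transmit and $-|\sigma|$ otherwise.
Hence $\sigma=0$ almost surely, so $p^\star\equiv(1,1)$ is optimal and $P^\star=0$.
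The constant policies $(\epsilon,1)$ and $(1,\epsilon)$ lie in $\cP$ for $0<\epsilon<1$.
Their Lagrangians have the average $(1-\epsilon)^2(1-\lambda_1\epsilon)$, which tends to $1$ as $\epsilon\downarrow0$.
Thus $\sup_{p\in\cP}\cL(p,\blam)\geq1$, with equality at $\blam=\vb0$, and $D^\star=1$.

\vspace{1mm}
\noindent\textbf{All extrema attained.}
The dual value is written in~\cite{li} as a minimum of maxima, but assuming that these exist does not remove the gap.
Take one worker with two constraints.
With $\sigma=\cos(2\pi p_1)$, let
\begin{equation*}
f_0=\ind(p_1>0,\ \sigma\neq0),\quad f_1=\sigma,\quad f_2=-\sigma-[\sigma]_+^2 .
\end{equation*}
The sum of the constraints forces $\sigma\leq0$ almost surely on $\{p_1>0\}$, and the first constraint then forces $\sigma=0$ there.
So $p^\star\equiv1/4$ is optimal and $P^\star=0$.
On $\cP$, the Lagrangian is the mean of
\begin{equation*}
\ind(\sigma\neq0)+(\lambda_1-\lambda_2)\sigma-\lambda_2[\sigma]_+^2 .
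\end{equation*}
Over $\sigma\in[-1,1]$, this expression is maximized at $-1$ if $\lambda_1\leq\lambda_2$, and at a positive point otherwise.
The maximum is at least $1$, and it equals $1$ at $\blam=\vb0$.
Hence all extrema are attained and $D^\star=1$.

\section{Conclusion}\label{s:end}
We derived Lagrange multipliers for non-convex power allocation from a finite least-squares problem, using non-atomicity only to cut the channel space into small cells.
This proves the zero duality gap of~\cite{li} for general performance functions under strict feasibility, and it identifies the dual value without that condition.
Feasibility alone is insufficient in general but sufficient for the FL problem.
We have not revisited the separate bound for parameterized policies in~\cite[Theorem~2]{li}.
A natural next step is to obtain such a bound for the dual over all policies, where the optimal worker selection is not assumed known.

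\appendices
\section{Proof of Theorem~\ref{T:2} for Gains with Atoms}
Assumption (AS1) allows an individual gain to have atoms, and then a strictly feasible policy need not exist.
We use Theorem~\ref{T:1}(b) and pass to the limit.
Let $\cQ\supseteq\cP$ consist of the policies with $p_i(\bH)=0$ wherever $p_i^\star(\bH)=0$.
For $p\in\cQ$, let $\vb f_p(\bH)\in\R^n$, $n=4L$, list the values $p_i$, $\mathrm{PSR}_i$, $R_i$, and $E_i$ of all workers.
These values are continuous in the power vector and are bounded by one integrable function of $\bH$.

The following lemma is a case of a classical theorem on integrals of set-valued maps~\cite{aumann}, and we claim no novelty for it.
Its proof combines Shapley--Folkman rounding (cf.~\cite{tardella}) with Olech's extreme-point argument~\cite{olech}.
This is the only place where convexity of a performance set enters the paper.

\begin{lemma}\label{L:compact}
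The set $\cK=\{\E[\vb f_p]:p\in\cQ\}$ is compact.
\end{lemma}
\begin{proof}
We first show that the bounded set $\cK$ is convex.
Let $p,q\in\cQ$, $\vb d=\vb f_p-\vb f_q$, and $\tau\in(0,1)$.
Starting from $\theta_0\equiv\tau$, we construct simple functions $\theta_\ell$ with values in $[0,1]$ and $\E[\theta_\ell\vb d]=\tau\E[\vb d]$.
By (AS1), we can cut $\{0<\theta_{\ell-1}<1\}$ into finitely many cells of probability at most $1/\ell$ on which $\theta_{\ell-1}$ is constant.
While more than $n$ cells carry values in $(0,1)$, the integrals of $\vb d$ over those cells are linearly dependent.
We shift the values along a dependence until one of them reaches $0$ or $1$, which preserves the mean.
When at most $n$ such cells remain, we call the result $\theta_\ell$.

Values $0$ and $1$ are never changed, and $\mu(0<\theta_\ell<1)\leq n/\ell$.
So $\theta_\ell$ converges almost surely to the indicator of a set $\cA$, and $\int_\cA\vb d\,d\mu=\tau\E[\vb d]$ by dominated convergence.
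Using $p$ on $\cA$ and $q$ elsewhere attains $\tau\E[\vb f_p]+(1-\tau)\E[\vb f_q]$.

By Minkowski's theorem, a compact convex subset of $\R^n$ is the convex hull of its extreme points~\cite[Corollary~18.5.1]{rockafellar}.
It thus remains to show that each extreme point $\vb x$ of the closure $\overline{\cK}$ lies in $\cK$.
Take $p^\ell\in\cQ$ with $\E[\vb f_{p^\ell}]\to\vb x$, fix $i$, and let
\begin{equation*}
\vb e_{j,\ell}=\int_{\{p_i^j>p_i^\ell\}}(\vb f_{p^j}-\vb f_{p^\ell})\,d\mu .
\end{equation*}
Exchanging the two policies on the domain of integration shows that $\E[\vb f_{p^\ell}]+\vb e_{j,\ell}$ and $\E[\vb f_{p^j}]-\vb e_{j,\ell}$ belong to $\cK$.
Every limit point $\vb e$ of the bounded family $\vb e_{j,\ell}$, as $j,\ell\to\infty$, therefore has $\vb x\pm\vb e\in\overline{\cK}$, which forces $\vb e=\vb0$.
One entry of $\vb e_{j,\ell}$ is $\E\big[[p_i^j-p_i^\ell]_+\big]$, so by symmetry $(p_i^\ell)_\ell$ is Cauchy in $L^1(\mu)$.
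This holds for every $i$, and hence a subsequence of $(p^\ell)$ converges almost surely to some $p\in\cQ$.
Dominated convergence gives $\E[\vb f_p]=\vb x$.
\end{proof}

By Theorem~\ref{T:1}(b), there are $p^\ell\in\cP$ with $\vb u(p^\ell)\geq\vb c-\vb1/\ell$ and $v(p^\ell)\to D^\star$.
By Lemma~\ref{L:compact}, a subsequence of $\E[\vb f_{p^\ell}]$ converges to $\E[\vb f_p]$ for some $p\in\cQ$, and $v(p)=D^\star$.

We check that $p$ is feasible for~\eqref{e:p1}.
Each $f_k$ is non-negative and vanishes when its worker is silent.
Constraints with $c_k=0$ thus hold automatically.
If $c_k>0$, then $\rho_k=\mu(p^\star_{i(k)}>0)>0$, and the mean of $f_k$ under $p^\ell$ is $\rho_ku_k(p^\ell)$.
Its mean under $p$ is therefore at least $\rho_kc_k>0$.
Since $p\in\cQ$, the worker transmits under $p$ with a probability in $(0,\rho_k]$, and dividing by this probability gives $u_k(p)\geq c_k$.
Hence $D^\star=v(p)\leq P^\star$.\hfill$\square$

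\begin{thebibliography}{99}\small
\bibitem{li} B.~Li, J.~Perazzone, A.~Swami, and S.~Segarra, ``Learning to transmit with provable guarantees in wireless federated learning,'' arXiv:2304.09329, 2023.
\bibitem{yu} W.~Yu and R.~Lui, ``Dual methods for nonconvex spectrum optimization of multicarrier systems,'' \emph{IEEE Trans. Commun.}, vol.~54, no.~7, 2006.
\bibitem{luo} Z.-Q.~Luo and S.~Zhang, ``Dynamic spectrum management: Complexity and duality,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~2, no.~1, 2008.
\bibitem{ribeiro} A.~Ribeiro and G.~B.~Giannakis, ``Separation principles in wireless networking,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{eisen} M.~Eisen, C.~Zhang, L.~F.~O.~Chamon, D.~D.~Lee, and A.~Ribeiro, ``Learning optimal resource allocations in wireless systems,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~10, 2019.
\bibitem{kalogerias} D.~Kalogerias and S.~Pougkakiotis, ``Strong duality in risk-constrained nonconvex functional programming,'' arXiv:2206.11948.
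\bibitem{rahimi} H.~Rahimi, S.~Pougkakiotis, and D.~Kalogerias, ``Constrained learning with universally learnable concept classes,'' arXiv:2608.08414, 2026.
\bibitem{lindenstrauss} J.~Lindenstrauss, ``A short proof of Liapounoff's convexity theorem,'' \emph{J. Math. Mech.}, vol.~15, pp.~971--972, 1966.
\bibitem{tardella} F.~Tardella, ``A new proof of the Lyapunov convexity theorem,'' \emph{SIAM J. Control Optim.}, vol.~28, no.~2, 1990.
\bibitem{vnm} J.~von Neumann and O.~Morgenstern, \emph{Theory of Games and Economic Behavior}. Princeton Univ. Press, 1944.
\bibitem{mcshane} E.~J.~McShane, ``The Lagrange multiplier rule,'' \emph{Amer. Math. Monthly}, vol.~80, no.~8, 1973.
\bibitem{pontryagin} L.~S.~Pontryagin, V.~G.~Boltyanskii, R.~V.~Gamkrelidze, and E.~F.~Mishchenko, \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.
\bibitem{cassels} J.~W.~S.~Cassels, ``Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~78, 1975.
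\bibitem{bonnans} J.~F.~Bonnans, K.~Liu, N.~Oudjane, L.~Pfeiffer, and C.~Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' arXiv:2204.02366, 2022.
\bibitem{paternain} S.~Paternain, M.~Calvo-Fullana, L.~F.~O.~Chamon, and A.~Ribeiro, ``Safe policies for reinforcement learning via primal-dual methods,'' arXiv:1911.09101.
\bibitem{aumann} R.~J.~Aumann, ``Integrals of set-valued functions,'' \emph{J. Math. Anal. Appl.}, vol.~12, 1965.
\bibitem{olech} C.~Olech, ``Extremal solutions of a control system,'' \emph{J. Differential Equations}, vol.~2, 1966.
\bibitem{rockafellar} R.~T.~Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\end{thebibliography}

\end{document}
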